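\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\LARGE How many valid instruments does a test\\[0.2em] of causal identification need?}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Apfel, Hatamyar, Huber and Kueck test whether a treatment effect is identified by searching the observed variables for a valid instrument. We replace their consistency result by a sharp threshold. The number of candidates may grow, violations may shrink with the sample size, and the dependence between the candidates' scores is unknown and unrestricted. We construct a test whose type 1 error vanishes uniformly and whose power tends to one once the number of valid instruments exceeds a critical value, which depends on the largest eigenvalue of the score correlation matrix. For every degree of dependence, a matching lower bound in a causal model shows that the required size of violations is optimal, including its constant. A second sharp threshold governs whether a valid instrument can be named. Between the two, identification can be established although no valid instrument can be found.
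\end{abstract}

\section{Introduction}

Estimates of treatment effects from observational data usually rest on selection on observables (SOO). Together with a valid instrumental variable (IV), this assumption has a testable implication: the mean outcome does not vary with the IV given the treatment and the controls. Apfel, Hatamyar, Huber and Kueck (2024, henceforth AHHK) use this implication without choosing an IV in advance. They try each strong predictor of the treatment as the IV and report identification if one passes. Their Theorems 2 and 3 state that, in the limit, only valid candidates pass, and that some candidate passes with probability at least $1-\alpha$ if a valid one exists.

The proofs treat a fixed number of candidates with fixed violations. They also require a no-cancellation condition, without which Theorem 2 fails (Section 3). Finally, the bound $1-\alpha$ does not improve with the number of valid IVs. AHHK remark, after proving it, that sharper bounds could come from understanding the dependence between the individual tests.

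In this paper, we determine how the number of valid IVs and this dependence affect what can be learned. Suppose that there are up to $m$ strong candidates, that invalid ones are at least $r$ standard errors from validity, and that the correlation matrix of the scores has largest eigenvalue of order $\lambda$. We make two contributions.

(1) We show that the number of valid IVs needed to test identification is
\[
M^*=\frac{m}{\cosh^2\{B(r,\log(m/\lambda))/2\}},
\]
with $B$ defined in Section 4.2. The upper and lower bounds agree up to an arbitrarily small relative change in $r$. The test needs neither $\lambda$ nor the number of valid IVs as an input. When $\lambda$ is bounded and a fixed share of the candidates is valid, it handles violations of order $(n\log m)^{-1/2}$, which are smaller than one standard error.

(2) We show that naming a valid IV requires $me^{-r^2/2}$ valid IVs, again with the sharp constant in $r$. Every procedure with both of AHHK's guarantees is subject to this larger threshold. For bounded $\lambda$ and $\log m\le r^2\le2\log m$, testing needs only its square root. In AHHK's setting with fixed violations, our selection rule recovers all valid IVs with probability tending to one and allows nuisance rates much slower than $n^{-1/4}$.

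For independent Gaussian statistics, the order of the critical margin is due to Carpentier and Verzelen (2019). Appendix A reviews this and other related work. Section 2 states the hypotheses, Section 3 constructs the statistics, Section 4 gives the selection rule, the test and the lower bounds, and Section 5 concludes. The proofs are in Appendices B to F.

\section{Identifying assumptions and testable implication}

We observe i.i.d.\ copies of $W=(Y,D,Q)$, with outcome $Y$, treatment $D$ and a vector $Q$ of pre-treatment variables of any dimension. Let $Q_{[j]}$ be $Q$ without its $j$th entry and let $\mu(D,Q)=\E[Y|D,Q]$. The variables tried as IVs are binary, as in the main text of AHHK, and the others are arbitrary. Among the binary variables, define
\[
\cS=\{j:\E[D|Q]\ne\E[D|Q_{[j]}]\},\qquad
\cV^*=\{j\in\cS:\mu(D,Q)=\E[Y|D,Q_{[j]}]\}.
\]
We call the members of $\cS$ strong and those of $\cV^*$ valid. AHHK test
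\[
H_0:\cV^*=\emptyset\quad\text{against}\quad H_1:\cV^*\ne\emptyset .
\]
They interpret $H_1$ as identification, using the causal ordering, faithfulness and common support assumptions of Huber and Kueck (2022). We keep this terminology. Our theorems concern the observed distribution and do not use that interpretation.

One observation motivates our test. Under common support, every $j\in\cV^*$ satisfies $\E[Y|D=d,Q_{[j]}]=\mu(d,Q)$. Hence all valid partitions of $Q$ give the same adjusted effect, namely $\E[\mu(1,Q)-\mu(0,Q)]$ for a binary treatment. A researcher who knows that $H_1$ holds can estimate it without knowing which candidate is valid.

\section{Testing based on double machine learning}

Let $\Delta_j(D,Q_{[j]})$ be the difference between $\mu$ at $Q_j=1$ and at $Q_j=0$. Put $p_j=P(Q_j=1|D,Q_{[j]})$ and $H_j=Q_j/p_j-(1-Q_j)/(1-p_j)$. The score of AHHK and its mean are
\[
\psi_j=\Delta_j^2+\Delta_j+(1+2\Delta_j)(Y-\mu)H_j,\qquad
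\theta_j=\E\Delta_j^2+\E\Delta_j .
\]
Write $\sigma_j^2$ for the variance of $\psi_j$.

The two terms of $\theta_j$ can cancel. Let $Q_1$ be a fair coin, $P(D=1|Q_1)=(1+Q_1)/3$ and $Y=D-Q_1+U$ with independent $U\sim N(0,1)$. Then $\Delta_1=-1$ and $\theta_1=0$, so this invalid candidate passes AHHK's test with probability tending to $1-\alpha$. We therefore measure the violation by
\[
t_j=\sqrt n\,\max\{|\theta_j|,\E\Delta_j^2\}/\sigma_j ,
\]
which is zero exactly when $j$ is valid.

We use three independent samples. A training sample gives the selected set $\hat S$ and fits $\hat\mu,\hat p_j$, hence plug-in versions $\hat\Delta_j,\hat\psi_j$. A calibration sample has $2n_1$ observations, where $n_1=\lceil n/\log n\rceil$. The main sample has $n$ observations. If the training sample is $o(n)$, then $n$ is the total sample size to first order. Norms of fitted functions are taken over a new observation.

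\begin{assumption}[Regularity]\label{ass}
Fix $q>2$, $a<1-2/q$, $0<c_0<1<C_0$ and $\delta_n\to0$. The sequences $m$ and $r$ satisfy $m\to\infty$, $m\le n^a$ and $r\ge c_0/\sqrt{\log m}$. Every $P\in\mathcal P_n$ has $|\cS|\le m$. With probability at least $1-\delta_n$, $\hat S=\cS$ and, for all $j\in\cS$:
\begin{enumerate}
\item[(i)] $p_j,\hat p_j\in[c_0,1-c_0]$ and $\sigma_j\ge c_0$;
\item[(ii)] $\|\hat\psi_j\|_q+\|\hat\Delta_j^2\|_q\le C_0$ and $\|\hat\psi_j-\psi_j\|_2\le\delta_n$;
\item[(iii)] $\|\hat\Delta_j-\Delta_j\|_2^2+\|e_j\|_1+\|e_j\|_2^2\le\delta_nr/\sqrt n$, where $e_j=(\hat\mu-\mu)(\hat p_j-p_j)$.
\end{enumerate}
\end{assumption}

AHHK also assume consistent first-stage selection. Parts (i) and (ii) are overlap and moment conditions of the usual kind (Chernozhukov et al., 2018). Part (iii) holds if the $L_2$ errors of $\hat\mu$ and the $\hat p_j$ are uniformly $o(r^{1/2}n^{-1/4})$, which for $r\ge1$ is no stronger than AHHK's rate.

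Let $\tau=n^{1/q}$, let $\xi_j$ be $\hat\psi_j$ clipped to $[-\tau,\tau]$, and let $\xi=(\xi_j)_{j\in\hat S}$. On the calibration sample, compute the mean $\hat a_j$ of $\min(\hat\Delta_j^2,\tau)$ and
\[
\hat\Sigma=\frac1{2n_1}\sum_{i=1}^{n_1}\{\xi(W_{2i})-\xi(W_{2i-1})\}\{\xi(W_{2i})-\xi(W_{2i-1})\}^\top .
\]
Let $\hat\sigma_j^2=\hat\Sigma_{jj}$ and let $\hat\lambda$ be the operator norm $\|\hat\Sigma\|$ clipped to $[1,m]$. Define
\[
J=\Big\{j\in\hat S:\hat a_j\le\frac{r\hat\sigma_j}{2\sqrt n}\Big\},\qquad
T_j=\frac1{\sqrt n\,\hat\sigma_j}\sum_{i=1}^n\xi_j(W_i),
\]
where the sum runs over the main sample. Restricting attention to $J$ removes the cancellation above.

Let $\lambda_{\rm fit}\in[1,m]$ be the largest eigenvalue of the correlation matrix of $(\hat\psi_j)_{j\in\cS}$ given the training sample. Write $\phi$ for the standard normal density and $\Gamma_\rho(t)=(\rho-|t|)_+^2/4$. Throughout, $c$ and $C$ are positive constants that may change between appearances, and $o(\cdot)$ is uniform in $P$ and $j$.

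\begin{theorem}\label{th1}
Under Assumption \ref{ass} there is an event, determined by the training and calibration samples and of probability $1-o(1)$, on which the following hold conditionally on those samples. Put $\beta_j=\E T_j$.
\begin{enumerate}
\item[(a)] Every $j\in\cV^*$ lies in $J$ and has $|\beta_j|=o(r)$. Every $j\in J$ with $t_j\ge r$ has $|\beta_j|\ge(1-o(1))r$. Also $c\lambda_{\rm fit}\le\hat\lambda\le C\lambda_{\rm fit}$.
\item[(b)] $P(|T_j-\beta_j|\ge x)\le6e^{-x^2/2}$ for $0\le x\le2\sqrt{\log m}$.
\item[(c)] Let $0\le\rho\le2\sqrt{\log m}$, and let $\Psi\in C^3(\mathbb R)$ satisfy $|\Psi^{(k)}|\le Ae^{\Gamma_\rho}$ for $0\le k\le3$. Then
\[
\E\Big[\sum_{j\in J}\{\Psi(T_j)-(\Psi*\phi)(\beta_j)\}\Big]^2
\le A^2e^{C(1+\rho)}\,\hat\lambda\sum_{j\in J}e^{(\rho^2-\beta_j^2)_+/2}.
\]
\end{enumerate}
\end{theorem}

Part (c) lets us pool nonlinear functions of the statistics. Their dependence enters only through $\hat\lambda$, even though the scores are not Gaussian.

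\section{Selection method}

Fix $0<\eps\le1/2$. Put $\eta=\eps/5$ and $r_k=(1-k\eta)r$, so that $r_5=(1-\eps)r$.

\subsection{Valid IV selection}

Call $P$ \emph{separated} if every strong candidate is valid or has $t_j\ge r$. We select
\[
\hat\cV=\{j\in J:|T_j|\le\eta r\}.
\]

\begin{theorem}\label{th2}
Let Assumption \ref{ass} hold and $r\to\infty$. Uniformly over separated $P\in\mathcal P_n$:
\begin{enumerate}
\item[(a)] If $|\cV^*|\ge\max\{1,me^{-(1-\eps)^2r^2/2}\}$, then $|\hat\cV\triangle\cV^*|/|\cV^*|\to0$ in probability.
\item[(b)] If $(1-\eps)r\ge\sqrt{2\log m}$, then $P(\hat\cV\subseteq\cV^*)\to1$. If $\eta r\ge2\sqrt{\log m}$, then $P(\hat\cV=\cV^*)\to1$.
\end{enumerate}
\end{theorem}

For a fixed law with finitely many candidates, take $m=\lceil\log n\rceil$ and $r=\sqrt n/\log n$. The law is eventually separated, so $P(\hat\cV=\cV^*)\to1$. This gives the conclusion of AHHK's Theorem 2 and raises the bound in their Theorem 3 from $1-\alpha$ to $1$. The nuisance errors need only be $o((\log n)^{-1/2})$.

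\subsection{The critical number of valid IVs}

Define the continuously differentiable function
\begin{equation}\label{w}
w_r(x)=\sup_t\Big\{\Gamma_r(t)-\frac{(t-x)^2}2\Big\}=
\begin{cases}r^2/4-x^2/2,&|x|\le r/2,\\(r-|x|)_+^2/2,&|x|\ge r/2.\end{cases}
\end{equation}
For $r>0$ and $\ell\ge0$, call a subharmonic function $u$ on $\mathbb C$ \emph{admissible} for $(r,\ell)$ if
\begin{equation}\label{adm}
u(x+iy)\le\frac\ell2+\frac{y^2}2+w_r(x)\ \text{ everywhere},\qquad u(x)\le0\ \text{ for real }|x|\ge r .
\end{equation}
Let $B_0(r,\ell)$ be the supremum of $u(0)$ over admissible $u$, and put
\[
B(r,\ell)=\max\{B_0(r,\ell),r^2/2\},\qquad M^*(r,\ell)=\frac m{\cosh^2\{B(r,\ell)/2\}} .
\]
One can think of $u$ as $\log|\Psi*\phi|$ for a statistic $\sum_j\Psi(T_j)$. The first constraint limits its variance and the second limits the contribution of invalid candidates. Each valid IV then contributes $e^{u(0)}$.

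\begin{proposition}\label{pr}
(a) $B=r^2/2$ if $r^2\ge2\ell$, and $B=B_0=\ell/2+r^2/4$ if $\ell\le r^2\le2\ell$. If $r^2\le\ell$, then $B=B_0$ and
\[
\max\{r\sqrt{\ell-r^2},\,3r^2/4\}\le B\le r\sqrt\ell .
\]
In particular, $B\asymp r^2+r\sqrt\ell$.

(b) $B$ is nondecreasing in both arguments and $B(sr,s^2\ell)=s^2B(r,\ell)$. For each $x>0$ there is $c_x>0$ such that $B((1+x)r,\ell)\ge(1+c_x)B(r,\ell)$ for all $r,\ell$.
\end{proposition}

\subsection{Identification test}

Let $\hat\ell=\log(m/\hat\lambda)$ and fix any sequence $b_n\to\infty$. If $\max(r,\hat\ell)<b_n$, do not report identification. Otherwise apply one of three rules.

\emph{Rule A} ($r\le\eta\hat\ell^{1/2}/2$). Let $\omega=(1-\eta)\hat\ell^{1/2}$. As shown in Appendix E,
\begin{equation}\label{cos}
\cos^2\Big(\frac\omega2\sqrt{x^2-r_1^2}\Big)=\int_{[0,\omega]}\cos(tx)\,\nu(dt)
\end{equation}
for an explicit positive measure $\nu$. Put $\Psi(x)=\int e^{t^2/2}\cos(tx)\,\nu(dt)$. Report identification if $\sum_{j\in J}\Psi(T_j)>m(1+1/\hat\ell)$.

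\emph{Rule B} ($r>\eta\hat\ell^{1/2}/2$ and $r_1^2\le2\hat\ell$). Let $\Psi_0$ be the function that Lemma \ref{ker} in Appendix E provides for $(r_2,\hat\ell)$. Let $\zeta$ be a fixed smooth even density supported in $[-1,1]$, and put
\[
\Psi(x)=\int_{-\eta r}^{\eta r}\Psi_0(x-t)\,dt+e^{r_1^2/2}\zeta(x).
\]
Report identification if $\sum_{j\in J}\Psi(T_j)>m\exp(\hat\ell^{7/8})$.

\emph{Rule C} ($r_1^2>2\hat\ell$). Report identification if $|\hat\cV|\ge me^{-rr_4/2}$.

\medskip
For $M\ge1$ and $1\le\lambda\le m$, define
\begin{align*}
\cH_0(r)&=\{P\in\mathcal P_n:t_j\ge r\text{ for all }j\in\cS\},\\
\cH_1(M,\lambda)&=\{P\in\mathcal P_n:|\cV^*|\ge M,\ P(\lambda_{\rm fit}\le C_0\lambda)\ge1-\delta_n\}.
\end{align*}
The null places no restriction on dependence, and neither does the alternative when $\lambda=m$. Under the alternative, the invalid candidates need not be separated.

\begin{theorem}\label{th3}
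Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] The probability of reporting identification tends to zero uniformly over $\cH_0(r)$.
\item[(b)] Let $\ell=\log(m/\lambda)$ satisfy $\max(r,\ell)\ge2b_n$ and $\liminf B(r,\ell)>0$. If
\[
M\ge\max\{1,M^*((1-\eps)r,\ell)\},
\]
then this probability tends to one uniformly over $\cH_1(M,\lambda)$.
\end{enumerate}
\end{theorem}

The condition on $\liminf B$ says that the critical share $M^*/m$ stays away from one.

\subsection{Optimality}

\begin{theorem}\label{th4}
Let $m$ and $r$ be as in Assumption \ref{ass}. In each case below there are classes $\mathcal P_n$ of separated laws and fitted functions that satisfy Assumption \ref{ass}, with $c_0,C_0$ allowed to depend on $\eps$, such that the conclusion holds for all procedures based on $(1+o(1))n$ observations.
\begin{enumerate}
\item[(a)] Let $\ell=\log(m/\lambda)$, $\max(r,\ell)\to\infty$, $\liminf B(r,\ell)>0$ and
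\[
1\le M\le M^*((1+\eps)r,\ell).
\]
For every test, the largest type 1 error over $\cH_0(r)$ plus the largest type 2 error over $\cH_1(M,\lambda)$ is at least $1-o(1)$.
\item[(b)] Let $r\to\infty$ and $1\le M\le me^{-(1+\eps)^2r^2/2}$. Every rule that names one candidate $\hat\jmath$ has $\inf_{P\in\cH_1(M,1)}P(\hat\jmath\in\cV^*)\to0$.
\end{enumerate}
\end{theorem}

Theorems \ref{th3} and \ref{th4} identify the critical margin $r^*$ as the solution of $M^*(r^*,\ell)=M$. For $M\le m/2$, Proposition \ref{pr} gives
\[
r^*\asymp\frac{\log(m/M)}{\sqrt{\log\{m/\min(\lambda,M)\}}} .
\]
When $m/\min(\lambda,M)\to\infty$, it also gives the following constants.

\begin{center}
\begin{tabular}{ll}
\hline
Number of valid IVs & $r^*$, up to a factor $1+o(1)$\\
\hline
$M\le\lambda$ & $\sqrt{2\log(m/M)}$\\
$\lambda\le M\le\lambda^{3/4}m^{1/4}$ & $\sqrt{2\log(m\lambda/M^2)}$\\
$\log(m/M)=o(\log(m/\lambda))$ & $2\arcosh(\sqrt{m/M})/\sqrt{\log(m/\lambda)}$\\
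\hline
\end{tabular}
\end{center}

When $m/M\to\infty$, the margin for naming a valid IV is $\sqrt{2\log(m/M)}$ for every $\lambda$. Testing therefore becomes easier than naming once the number of valid IVs exceeds the largest eigenvalue. For example, with bounded $\lambda$ and $r^2=\log m$, the thresholds are of order $m^{1/4}$ for testing and $m^{1/2}$ for naming.

\section{Conclusion}

We have given sharp conditions under which identification can be tested, and under which a valid IV can be named, for every degree of dependence between the candidates' scores. Some limits remain. We have no closed form for $B$ when $r^2<\ell$, and the function in Rule B comes from an existence theorem. The results are asymptotic, and we have not studied finite sample performance. Optimality refers to the margin $t_j$ and to the worst case under Assumption \ref{ass}, so further structure on $\Delta_j$ could allow smaller violations to be detected.

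\section*{References}
\begin{small}
\begin{description}
\item Apfel, N., Hatamyar, J., Huber, M., and Kueck, J. (2024). Learning control variables and instruments for causal analysis in observational data. arXiv:2407.04448.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38.
\item Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49.
\item Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
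\item de Luna, X. and Johansson, P. (2014). Testing for the unconfoundedness assumption using an instrumental assumption. \emph{J. Causal Inference} 2.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.
\item Entner, D., Hoyer, P., and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. \emph{AISTATS}.
\item Guo, Z., Kang, H., Cai, T. T., and Small, D. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80.
\item Huber, M., Kloiber, K., and Laff\'ers, L. (2026). Testing full mediation of treatment effects and the identifiability of causal mechanisms. arXiv:2603.04109.
\item Huber, M. and Kueck, J. (2022). Testing the identification of causal effects in observational data. arXiv:2203.15890.
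\item Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.
\item Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Lundborg, A., Kim, I., Shah, R., and Samworth, R. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52.
\item Mei, Z., Fan, Q., and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.
\item Ohsawa, T. (1988). On the extension of $L^2$ holomorphic functions II. \emph{Publ. RIMS} 24.
\item Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. \emph{Math. Z.} 195.
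\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Zhang, Y., Huang, L., Yang, Y., and Shao, X. (2025). Testing conditional mean independence using generative neural networks. arXiv:2501.17345.
\end{description}
\end{small}

\appendix

\section{Literature review}

The testable implication appears in Entner et al.\ (2013), de Luna and Johansson (2014) and Huber and Kueck (2022). Huber et al.\ (2026) apply a related test to mediation. The score, the search over candidates and the hypotheses that we study are those of AHHK. Tests of conditional mean independence, such as Lundborg et al.\ (2024) and Zhang et al.\ (2025), concern one given variable and take its validity as the null.

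Guo et al.\ (2018) select valid IVs in linear models under a plurality rule, and Mei et al.\ (2026) study inference with locally invalid IVs. That literature assumes that enough valid IVs exist, whereas here their existence is being tested.

The closest mathematical work concerns independent Gaussian observations. Carpentier and Verzelen (2019) determine, up to constants, the Euclidean separation for testing $k_0$-sparsity against $(k_0+\Delta)$-sparsity. With $k_0=m-M$ and $\Delta=M\le m/2$, it amounts to $\log(m/M)/\sqrt{\log m}$ per coordinate, which is our order for $\lambda=1$. Carpentier et al.\ (2021) obtain rates for a one-sided analogue. Ingster (1997) and Donoho and Jin (2004) found sharp constants, and a gap between detecting and locating signals, for a simple null. We add the sharp constant for AHHK's composite hypotheses, its dependence on $\lambda$, adaptation to $\lambda$ with estimated non-Gaussian scores, and lower bounds in a causal model with overlap.

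Several tools are borrowed. Rule A uses the Fourier approach of Jin (2008) and Cai and Jin (2010), applied to the classical limiting form of the Dolph--Chebyshev window. Obtaining least favourable priors by duality follows Lepski et al.\ (1999). Polyanskiy and Wu (2019) combine such duality with complex analysis. We also use the Lindeberg replacement method, the Bernstein and Efron--Stein inequalities, and the following two results.

\emph{Matrix Chernoff bound} (Tropp, 2012, Theorem 1.1). Let $A_i$ be independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le R$, and let $s=\|\sum\E A_i\|$. For $x>0$,
\[
P\Big(\Big\|\sum A_i\Big\|\ge(1+x)s\Big)\le d\,\{e^x(1+x)^{-1-x}\}^{s/R}.
\]

\emph{Extension theorem} (Ohsawa and Takegoshi, 1987; Ohsawa, 1988; the case of a point in $\mathbb C$). There is an absolute constant $C$ such that, for every subharmonic $\varphi$ on $\mathbb C$ with $\varphi(0)>-\infty$, some entire $g$ satisfies
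\[
|g(0)|^2=e^{\varphi(0)},\qquad\int_{\mathbb C}|g|^2e^{-\varphi}(1+|z|^2)^{-2}\,dx\,dy\le C .
\]

\section{Proof of Theorem \ref{th1}}

Condition on a training sample for which Assumption \ref{ass} holds. We take $\cS\ne\emptyset$, since otherwise nothing is selected or reported. Put $\kappa=n^{1/q-1/2}\log n$. Then $m\kappa^2=O(n^{-c})$, and $\kappa$ times any power of $\log n$ is $o(\min(1,r))$.

\emph{Calibration.} By (ii),
\begin{equation}\label{clip}
\sqrt n\,\E|\xi_j-\hat\psi_j|+\|\xi_j-\hat\psi_j\|_2+\sqrt n\,\E(\hat\Delta_j^2-\tau)_+\le C\kappa .
\end{equation}
Let $\Sigma$ be the covariance matrix of $\xi$. Then $\Sigma_{jj}=\sigma_j^2+o(1)$ and $c_0\le\sigma_j\le C$. Clipping changes the square root of the norm of the covariance matrix by at most $C\sqrt m\kappa=o(1)$. Hence $\|\Sigma\|\asymp\lambda_{\rm fit}$.

Bernstein's inequality and a union bound give, with probability $1-o(1)$ and for all $j$,
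\[
|\hat\sigma_j^2-\Sigma_{jj}|\le C\kappa,\qquad
|\hat a_j^{1/2}-(\E\hat a_j)^{1/2}|^2\le C\tau\log n/n_1=o(r/\sqrt n).
\]
Together with (iii) and \eqref{clip}, this yields
\begin{equation}\label{ahat}
\hat a_j^{1/2}=\|\Delta_j\|_2+o\big((r/\sqrt n)^{1/2}\big).
\end{equation}
The summands of $\hat\Sigma$ have norm at most $2m\kappa^2$. The matrix Chernoff bound gives $\|\hat\Sigma\|\le2\|\Sigma\|$ with probability $1-o(1)$. For a leading unit eigenvector $v$ of $\Sigma$, the variable $v^\top\hat\Sigma v$ has mean $\|\Sigma\|$ and variance at most $2m\kappa^2\|\Sigma\|$. So $\|\hat\Sigma\|\ge\|\Sigma\|/2$ with probability $1-o(1)$. We now condition on all these events. In particular, $\hat\lambda\asymp\|\Sigma\|\asymp\lambda_{\rm fit}$.

\emph{Part (a).} By \eqref{ahat}, valid candidates lie in $J$, and every $j\in J$ has $\E\Delta_j^2\le(1/2+o(1))r\sigma_j/\sqrt n$. So $j\in J$ and $t_j\ge r$ imply $\sqrt n|\theta_j|/\sigma_j\ge r$. Write $\mu_z$ for $\mu$ at $Q_j=z$. Conditioning on $(D,Q_{[j]})$ gives
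\[
\E\hat\psi_j-\theta_j=-\|\hat\Delta_j-\Delta_j\|_2^2+
\E\Big[(1+2\hat\Delta_j)(p_j-\hat p_j)\Big(\frac{\mu_1-\hat\mu_1}{\hat p_j}+\frac{\mu_0-\hat\mu_0}{1-\hat p_j}\Big)\Big].
\]
By overlap, the last term is at most $C(\|e_j\|_1+\|\hat\Delta_j\|_2\|e_j\|_2)$ in absolute value. For $j\in J$ we have $\|\hat\Delta_j\|_2^2\le Cr/\sqrt n$, so the whole expression is $o(r/\sqrt n)$. With \eqref{clip}, $\beta_j=\sqrt n\theta_j/\hat\sigma_j+o(r)$, which proves (a).

\emph{Part (b).} Write $T_j=\beta_j+\sum_iX_{ij}$ with centred i.i.d.\ summands. Then $|X_{ij}|\le C\kappa$ and $v_j:=n\E X_{1j}^2=1+O(\kappa)$. Let $S$ be a sum of at most $n$ independent terms, each distributed as $X_{1j}$ or as $N(0,v_j/n)$. For $|s|\le2\sqrt{\log m}$,
\[
\log\E e^{sS}\le\tfrac12s^2v_je^{C\kappa|s|}\le\tfrac12s^2+1 .
\]
Thus $P(|S|\ge x)\le6e^{-x^2/2}$ for $0\le x\le2\sqrt{\log m}$, which proves (b). The same bound holds for $S\sim N(0,v)$ with $v$ between $v_j$ and $1$.

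\emph{Part (c).} Put $d_j=e^{(\rho^2-\beta_j^2)_+/2}$. We first show that every such $S$ satisfies
\begin{equation}\label{env}
\E e^{2\Gamma_\rho(\beta_j+S)}\le e^{C(1+\rho)}d_j .
\end{equation}
Cover $[-\rho,\rho]$ by at most $2\rho+1$ subintervals of length at most one. In a given subinterval, let $t$ be the point nearest to $\beta_j$. As $2\Gamma_\rho$ is $\rho$-Lipschitz, the subinterval contributes at most
\[
6e^\rho\exp\big[\{(\rho-|t|)^2-\min(|t-\beta_j|,\rho)^2\}/2\big].
\]
The expression in braces is nonpositive if $|t-\beta_j|\ge\rho$. Otherwise it is at most $(\rho-|\beta_j|)(\rho+|\beta_j|-2|t|)\le(\rho^2-\beta_j^2)_+$. The rest of the line contributes at most one, so \eqref{env} holds.

Now replace the $X_{ij}$ one at a time by $N(0,v_j/n)$ variables. The first two moments agree, $n\E|X_{1j}|^3\le C\kappa$, and $|\Psi'''(t+s)|\le Ae^{\Gamma_\rho(t)+\rho|s|/2}$. Then move the variance from $v_j$ to $1$, using $\partial_v\E\Psi(N(\beta_j,v))=\frac12\E\Psi''(N(\beta_j,v))$. Taylor's theorem and \eqref{env} give
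\[
|\E\Psi(T_j)-(\Psi*\phi)(\beta_j)|\le Ae^{C(1+\rho)}\kappa\,d_j^{1/2}.
\]
The squared bias of the sum is therefore at most $A^2e^{C(1+\rho)}m\kappa^2\sum_jd_j$.

For the variance, let $T_j^-=T_j-X_{1j}$. Then
\[
\Psi(T_j)-\Psi(T_j^-)=\Psi'(T_j^-)X_{1j}+R_j,\qquad|R_j|\le CAe^{\Gamma_\rho(T_j^-)}X_{1j}^2 .
\]
The vector $(X_{1j})_j$ is independent of $(T_j^-)_j$, its covariance matrix has norm at most $C\hat\lambda/n$, and $n\E X_{1j}^4\le C\kappa^2$. By the Efron--Stein inequality,
\[
\operatorname{Var}\sum_j\Psi(T_j)\le n\E\Big[\sum_j\{\Psi(T_j)-\Psi(T_j^-)\}\Big]^2
\le CA^2(\hat\lambda+m\kappa^2)\sum_j\E e^{2\Gamma_\rho(T_j^-)} .
\]
Apply \eqref{env} and $m\kappa^2\le1\le\hat\lambda$. \qed

\section{Proof of Theorem \ref{th2}}

By Theorem \ref{th1}(a,b), conditionally and for large $n$,
\begin{align}
P(j\notin\hat\cV)&\le6e^{-(0.9\eta r)^2/2}+6m^{-2}&&\text{if }j\in\cV^*,\label{miss}\\
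P(j\in\hat\cV)&\le6e^{-r_2^2/2}+6m^{-2}&&\text{if }t_j\ge r.\label{false}
\end{align}
In (a), the expected size of $\hat\cV\triangle\cV^*$ is therefore $o(|\cV^*|)$, because $r_2^2-r_5^2\to\infty$. Markov's inequality applies. For the first claim in (b), sum \eqref{false} over at most $m$ candidates. For the second, also sum \eqref{miss}. \qed

\section{Proof of Proposition \ref{pr}}

The map $u\mapsto s^2u(\cdot/s)$ shows that $B_0(sr,s^2\ell)=s^2B_0(r,\ell)$. The function $B_0$ is nondecreasing in $\ell$. It is also concave in $\ell$, as one sees by taking convex combinations of admissible functions. Hence $b(s):=B_0(s,1)=s^2B_0(1,s^{-2})$ is concave in $s^2$. Evaluating \eqref{adm} at zero gives $B_0\le\ell/2+r^2/4$, which also settles the case $\ell=0$.

\emph{Equality for $s\ge1$.} Let $g(z)=\re\sqrt{s-z}\ge0$. This function is continuous and harmonic where positive, so it is subharmonic. Put $g_0=2^{-1/2}$ and
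\[
\chi(g)=\tfrac23g^4-\tfrac83g_0^3g+\tfrac12\quad(g\le g_0),\qquad\chi(g)=0\quad(g\ge g_0).
\]
Then $\chi\ge0$ and $\chi(g_0)=\chi'(g_0)=0$. For $x\ge0$ define
\[
u=\tfrac12+\tfrac12y^2+w_s(x)-\chi(g),
\]
and extend $u$ evenly in $x$. Since $2g^2=|s-z|+s-x$, the set $\{g<g_0\}$ lies in $\{x>s-1/2\}\subseteq\{x>s/2\}$. On that set, $\frac12y^2+w_s$ has Laplacian $2$ for $x<s$ and $1$ for $x>s$. The function $\frac23g^4$ has a locally Lipschitz gradient and Laplacian
\[
8g^2|\nabla g|^2=1+(s-x)/|s-z|,
\]
which is no larger. The remaining term $\frac83g_0^3g$ is subharmonic. The gradient of $u$ is continuous across $\{g=g_0\}$, and elsewhere the Laplacian is $1+w_s''\ge0$. So $u$ is subharmonic. It vanishes for real $|x|\ge s$ and satisfies \eqref{adm}. Thus $b(s)=1/2+s^2/4$ for $s\ge1$. Concavity in $s^2$ and $b\ge0$ give $b(s)\ge3s^2/4$ for $s\le1$.

\emph{The other bounds.} Let $G(z)=\re\sqrt{r^2-z^2}\ge0$, which is subharmonic and vanishes for real $|x|\ge r$. From $2G^2=|z^2-r^2|+r^2-x^2+y^2$ and $|z^2-r^2|^2=(|z|^2-r^2)^2+4r^2y^2$ we obtain
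\begin{equation}\label{G}
y^2+(r^2-x^2)_+\le G^2\le y^2+\min\{r^2,(r^2-|z|^2)_++r|y|\}.
\end{equation}
For $r^2\le\ell$, we have $\sqrt{\ell-r^2}\,G\le(\ell-r^2+G^2)/2\le(\ell+y^2)/2$. This function is admissible, so $B_0\ge r\sqrt{\ell-r^2}$.

Next, if $r^2\le2\ell$, every admissible $u$ satisfies
\begin{equation}\label{PL}
u\le\sqrt\ell\,G\quad\text{on }\{|y|\le\sqrt\ell\}.
\end{equation}
To see this, put $v=(r^2-x^2)_+$ and note that $w_r(x)\le v/4$. On $|y|=\sqrt\ell$ we get $u\le\ell+v/4\le\sqrt{\ell(\ell+v)}\le\sqrt\ell\,G$. On the real rays $|x|\ge r$ we have $u\le0=G$. On the rest of the strip, $u-\sqrt\ell\,G$ is subharmonic and bounded above, so the Phragm\'en--Lindel\"of principle gives \eqref{PL}. At zero it yields $B_0\le r\sqrt\ell$. This completes (a).

Since $b$ is concave in $s^2$ and eventually strictly increasing, it is continuous and strictly increasing. The ratio $B((1+x)s,1)/B(s,1)$ is therefore continuous and greater than one. By (a), it tends to $1+x$ as $s\to0$ and to $(1+x)^2$ as $s\to\infty$. This proves (b). \qed

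\section{Proof of Theorem \ref{th3}}

In this appendix, $K$ denotes $\exp(C\ell^{3/4})$, where $C$ may change.

\begin{lemma}\label{ker}
For large $\ell$ and $0<\rho\le\sqrt{2\ell}$, there is a smooth real function $\Psi_0$ with $|\Psi_0^{(k)}|\le Ke^{\ell/2+\Gamma_\rho}$ for $0\le k\le3$, such that $F_0=\Psi_0*\phi$ satisfies
\[
F_0\ge0,\qquad F_0(x)\le K\ \text{ for }|x|\ge\rho,\qquad\int_{-1}^1F_0\ge e^{B(\rho,\ell)}/K .
\]
\end{lemma}

\begin{proof}
Take $u$ admissible for $(\rho,\ell)$ with $u(0)\ge B(\rho,\ell)-1$. Replacing $u$ by $\max(u,0)$, assume $u\ge0$. Apply the extension theorem to $\varphi=(1-\ell^{-1/2})u$, multiply the resulting function by $(\sin z/z)^2$, and call the product $g$. The sub-mean inequality on unit discs and $|\sin z/z|\le Ce^{|y|}/(1+|z|)$ give
\[
|g(z)|^2\le C\exp\Big\{4|y|+\sup_{|z'-z|\le1}\varphi(z')\Big\}.
\]
For real $|x|\ge\rho$, \eqref{G} and \eqref{PL} bound the supremum by $\sqrt{\ell(3\rho+1)}$, so $|g(x)|^2\le K$. In general, use \eqref{adm}, the fact that $w_\rho$ is $\rho/2$-Lipschitz, and $5|y|\le y^2/(4\sqrt\ell)+25\sqrt\ell$. This gives
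\begin{equation}\label{gb}
|g(x+iy)|^2\le K\exp\Big\{\frac\ell2+w_\rho(x)+\frac{y^2}2-\frac{y^2}{4\sqrt\ell}\Big\}.
\end{equation}
The entire function $F_0(z)=g(z)\overline{g(\bar z)}$ equals $|g|^2$ on $\mathbb R$, and $|F_0|$ is bounded by the right side of \eqref{gb}.

Since $u(0)\le\ell$, we have $|g(0)|^2\ge\max\{1,e^{B(\rho,\ell)}/K\}$. Also $|g|\le e^{C\ell}$ on $|z|\le2$. So for some $N\le C\ell$, the Taylor polynomial $p$ of $g$ of degree below $N$ is within $e^{-\ell}$ of $g$ on $[-1,1]$. Expansion in Legendre polynomials gives $|p(0)|^2\le\frac12N^2\int_{-1}^1|p|^2$. Hence $\int_{-1}^1F_0\ge|g(0)|^2/N^2$ for large $\ell$, as required.

Define $\Psi_0(t)=\int F_0(t+iy)\phi(y)\,dy$, which is real. The mean value property for the rotation invariant Gaussian measure on $\mathbb C$ gives $\Psi_0*\phi=F_0$, with integrability ensured by \eqref{gb}. Shifting the contour gives, for every real $x$,
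\[
\Psi_0(t)=\frac1{\sqrt{2\pi}}\int F_0(x+iy)e^{(x+iy-t)^2/2}\,dy .
\]
Differentiate up to three times in $t$ with $x$ fixed. Then choose $x=t$ if $|t|\ge\rho$, $x=(t+\rho)/2$ if $0\le t<\rho$, and symmetrically for $t<0$. These choices satisfy $|x-t|\le\rho/2$ and $w_\rho(x)+(x-t)^2/2=\Gamma_\rho(t)$. By \eqref{gb}, the remaining integral over $y$ is at most a power of $\ell$.
\end{proof}

\emph{Preliminaries.} Work on the event of Theorem \ref{th1}. Under $\cH_0(r)$, every $j\in J$ has $|\beta_j|\ge r_1$. Under $\cH_1(M,\lambda)$ we may assume $\hat\ell\ge\ell-C$, so that $\max(r,\hat\ell)\ge b_n$.

Under the alternative we also have $B(r_4,\hat\ell)\ge B(r_5,\ell)$ for large $n$. If $r_5^2\ge2\ell$, this holds because the right side is $r_5^2/2$. Otherwise $\ell$ is large, and Proposition \ref{pr}(b) gives $B(r_4,\hat\ell)\ge(1-C/\ell)B(r_4,\ell)\ge B(r_5,\ell)$.

From now on write $\ell$ for $\hat\ell$, so that $\hat\lambda=me^{-\ell}$. Under the alternative, we have shown that
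\begin{equation}\label{Mlow}
M\ge\frac m{\cosh^2\{B(r_4,\ell)/2\}}\ge me^{-B(r_4,\ell)},\qquad B(r_4,\ell)\ge c .
\end{equation}
A rule is applied only if $\max(r,\ell)\ge b_n$. So $\ell\to\infty$ under Rules A and B, and $r\to\infty$ under Rule C. For Rules A and B put
\[
F=\Psi*\phi,\qquad\hat Z=\sum_{j\in J}\Psi(T_j),\qquad Z=\sum_{j\in J}F(\beta_j).
\]

\emph{Rule A.} With $I_0$ the modified Bessel function, the classical Fourier transform of the Kaiser window is
\[
\frac{\sin(\omega\sqrt{x^2-r_1^2})}{\sqrt{x^2-r_1^2}}=\int_0^\omega I_0\big(r_1\sqrt{\omega^2-t^2}\big)\cos(tx)\,dt .
\]
Differentiating in $\omega$ proves \eqref{cos}. The measure $\nu$ has atoms $1/2$ at $0$ and $\omega$, and density $\frac12\partial_\omega I_0(r_1\sqrt{\omega^2-t^2})\ge0$. Its mass is $\cosh^2(\omega r_1/2)\le e^{\eta\ell/2}$. The function $F$ is the left side of \eqref{cos}. Theorem \ref{th1}(c) with $\rho=0$ and $A=\omega^3e^{(\omega^2+\eta\ell)/2}$ gives
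\[
\E(\hat Z-Z)^2\le Cm^2\ell^3e^{-(\eta-\eta^2)\ell}=o(m^2/\ell^2).
\]
Under the null, $Z\le m$. Under the alternative, $F\ge0$ and $(1-\eta)^2>1-2\eta$ give
\[
Z\ge M\cosh^2(r_2\sqrt\ell/2)\ge m\,\frac{\cosh^2(r_2\sqrt\ell/2)}{\cosh^2(r_4\sqrt\ell/2)}\ge(1+c)m .
\]
Here we used \eqref{Mlow}, $c\le B(r_4,\ell)\le r_4\sqrt\ell$, and the fact that $\cosh(sy)/\cosh y$ increases in $y>0$ when $s>1$. Chebyshev's inequality proves both claims.

\emph{Rule B.} For $|t|\le\eta r$ we have $\Gamma_{r_2}(x-t)\le\Gamma_{r_1}(x)$. For $|x|\le1$ we have $r_1^2/2\le\ell/2+\Gamma_{r_1}(x)+r_1/2$. So Theorem \ref{th1}(c) applies with $\rho=r_1$ and $A=Ke^{\ell/2}$. Lemma \ref{ker} and $\zeta*\phi\ge e^{-1/2}\phi$ give:
\begin{itemize}
\item $F(x)\le K$ for $|x|\ge r_1$;
\item $F(x)\ge e^{B(r_2,\ell)}/K$ for $|x|\le\eta r-1$;
\item $F(x)\ge ce^{(r_1^2-x^2)/2}$ for all $x$.
\end{itemize}
The last property bounds the sum in Theorem \ref{th1}(c) by $m+CZ$. Therefore
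\[
\E(\hat Z-Z)^2\le Km(m+Z).
\]
Under the null, $Z\le Km$, so $\hat Z$ is below the threshold with probability $1-o(1)$. Under the alternative, \eqref{Mlow} and Proposition \ref{pr} give
\[
Z\ge me^{B(r_2,\ell)-B(r_4,\ell)}/K\ge me^{c\ell}.
\]
Then $\hat Z/Z\to1$ in probability, and the threshold is exceeded.

\emph{Rule C.} A report requires $|\hat\cV|\ge\max\{1,me^{-rr_4/2}\}$. By \eqref{false} and Markov's inequality, this has null probability at most $6e^{-2\eta^2r^2}+6/m\to0$. Under the alternative, \eqref{miss} gives $|\hat\cV|\ge M/2$ with probability $1-o(1)$. Since $2\ell<r_1^2$ and $\eta\le1/10$,
\[
B(r_4,\ell)\le(r_1^2+r_4^2)/4\le rr_4/2-0.075\,\eta r^2 .
\]
By \eqref{Mlow}, $M/2$ eventually exceeds the threshold. \qed

\section{Proof of Theorem \ref{th4}}

We first construct priors for independent Gaussian observations. We then embed these observations in a causal model whose scores are almost equal within blocks.

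\begin{lemma}\label{prior}
Fix $s>1$. For large $\ell$ and $0<\rho\le\sqrt{2\ell}$, let $E=\{x:\rho\le|x|\le\ell\}$ and $\varpi=\cosh^{-2}\{B(s\rho,\ell)/2\}$. There are probability measures $\Pi_0$ on $E$ and $\Pi_1$ on $E\cup\{0\}$ with
\[
\Pi_1(\{0\})=(1-1/\ell)\varpi,\qquad\chi^2(\Pi_1*\phi,\Pi_0*\phi)\le e^{-\ell}/\ell .
\]
\end{lemma}

\begin{proof}
Let $\Pi_*$ be uniform on $E$ and $g=\Pi_**\phi$. With $d(t)$ the distance from $t$ to $E$, we have $g(t)\ge(c/\ell)e^{-(d(t)+1)^2/2}$. For $|x|\le\ell$ it follows that
\begin{equation}\label{rep}
\int\phi(t-x)^2/g(t)\,dt\le e^{C\sqrt\ell+2w_\rho(x)} .
\end{equation}
Indeed, on $|t|\le\ell$ use $d(t)=(\rho-|t|)_+$ and \eqref{w}, and on $|t|>\ell$ use $|t-x|\ge d(t)$.

Consider the convex subset of $L^2(1/g)$ formed by the functions
\[
\varpi\phi+(1-\varpi)\Lambda_1*\phi-\Lambda_0*\phi ,
\]
where $\Lambda_0,\Lambda_1$ are probability measures on $E$. Suppose that one of them has norm at most $\delta=e^{-\ell/2}/\ell$. Take
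\[
\Pi_0=(1-\tfrac1\ell)\Lambda_0+\tfrac1\ell\Pi_*,\qquad
\Pi_1=(1-\tfrac1\ell)\{\varpi\delta_{\{0\}}+(1-\varpi)\Lambda_1\}+\tfrac1\ell\Pi_* .
\]
Then $\chi^2\le\ell\delta^2$, as required.

Suppose instead that none has. By the projection theorem, some unit vector $e$ has inner product at least $\delta$ with every member of the set. The function $f(z)=\int e(t)\phi(t-z)/g(t)\,dt$ is holomorphic on $|x|<\ell$. By \eqref{rep},
\[
|f(x+iy)|\le\exp\{C\sqrt\ell+y^2/2+w_\rho(x)\}\qquad(|x|\le\ell).
\]
Let $f_-$ and $f_+$ be its infimum and supremum on $E$. Choosing point masses for $\Lambda_0,\Lambda_1$ gives $\varpi\{f(0)-f_-\}\ge\delta+f_+-f_-$. Therefore
\[
\tilde f=\frac{2(f-f_-)}{\delta+f_+-f_-}-1
\]
maps $E$ into $[-1,1]$ and has $\tilde f(0)\ge2/\varpi-1=\cosh B(s\rho,\ell)$.

Let $\mathcal G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$, extended by zero. It is subharmonic, at most $\log(1+2|z|)$, and equal to $\arcosh z$ for $z\ge1$. For a large constant $C'$, put $\vartheta=1+C'/\sqrt\ell$ and
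\[
v(z)=\{\mathcal G(\tilde f(z))-\re(z^2)/\ell\}/\vartheta .
\]
On $|x|<\ell$, this function is subharmonic and
\[
v\le\ell/2+y^2/2+w_\rho(x)-x^2/(\vartheta\ell).
\]
In particular, $v<y^2/2$ when $\ell-1\le|x|<\ell$. Set $u=\max(v,y^2/2)$ on $|x|<\ell$ and $u=y^2/2$ elsewhere. Then $u$ is subharmonic. It is admissible for $(\rho,\ell)$, because $v\le0$ at real points with $\rho\le|x|<\ell$. Hence $B(s\rho,\ell)\le\vartheta u(0)\le\vartheta B(\rho,\ell)$. This contradicts Proposition \ref{pr}(b) for large $\ell$.
\end{proof}

Overlap prevents us from making scores dependent by duplicating candidates. The next lemma achieves the same effect while keeping overlap.

\begin{lemma}\label{block}
There are $h_0$ and $c>0$, depending only on $\eps$, with the following property. For every $h\ge h_0$, there are a law of $Q\in\{0,1\}^h$ and a function $I(Q)$ with mean zero, variance one and $|I|\le1/c$, such that $P(Q_j=1|Q_{[j]})\in[c,1-c]$ and
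\[
\operatorname{Corr}(H_j^0,I)\ge1-\eps/20\quad\text{for all }j,\qquad\text{where }H_j^0=\frac{2Q_j-1}{P(Q_j|Q_{[j]})} .
\]
\end{lemma}

\begin{proof}
Take $0<s<1/2$ and an integer $L\ge2$. Let $g$ be the $L$-periodic function on the integers with $g(i)=2^{-i}$ for $1\le i\le L$. Give a configuration with $N$ zeros probability proportional to $s^N(1-s)^{h-N}g(N)$. Flipping one entry multiplies this probability by a factor in $[s2^{-L},2^L/s]$, which gives overlap.

The value $|H_j^0|$ is one plus the factor for entry $j$. The ratio $g(N\pm1)/g(N)$ is at most $2$, except that $g(N+1)/g(N)=2^{L-1}$ when $L$ divides $N$. Let $I'$ be the indicator that $L$ divides $N$. Then
\[
\Big|H_j^0-\frac{2^{L-1}s}{1-s}\,I'Q_j\Big|\le\frac2s .
\]
A binomial variable is asymptotically uniform modulo $L$. So, as $h\to\infty$, $P(I'=1)\to1/(2^L-1)$ and $P(Q_j=1|I'=1)\to1-s$. The multiple of $I'Q_j$ above thus has standard deviation of order $s2^{L/2}$, which dominates $2/s$ for large $L$. Letting first $h$ and then $L$ grow, $\operatorname{Corr}(H_j^0,I')$ approaches $\sqrt{1-s}$. Choose $s$ small, then $L$ large, then $h_0$ large, and let $I$ be the standardized $I'$.
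\end{proof}

\emph{The causal model.} Let $h\ge h_0$ and $k=\lfloor m/h\rfloor$. Let $Q$ consist of $k$ independent blocks from Lemma \ref{block}, with associated variables $I_1,\dots,I_k$. For $\beta\in\mathbb R^k$ with $\max_b|\beta_b|\le\log(4m)$, put $\gamma=\beta/\{(1+\eps/20)\sqrt n\}$ and
\[
P(D=1|Q)=\frac12+\frac14\tanh\Big(\frac1{\sqrt m}\sum_j(Q_j-\E Q_j)\Big),\qquad
Y=D+\sum_{b=1}^k\gamma_bI_b+U,
\]
with independent $U\sim N(0,1)$. All $kh$ candidates are strong. Conditioning on $D$ changes the odds of $Q_j$ by a factor $1+O(m^{-1/2})$, so $H_j=H_j^0+O(m^{-1/2})$.

For $j$ in block $b$, we have $|\Delta_j|\le C|\gamma_b|$, $\E\Delta_j=\gamma_b\E[I_bH_j]$ and $\sigma_j^2=\operatorname{Var}H_j^0+o(1)$. Thus all candidates in the block are valid if $\beta_b=0$. If $|\beta_b|\ge\rho:=(1+\eps/4)r$, they all satisfy
\[
t_j\ge\frac{1-\eps/20-o(1)}{1+\eps/20}\,\rho\ge r .
\]

Take $\hat S=\cS$, $\hat\mu=D$ and $\hat p_j=p_j$, none of which depends on $\beta$. Then $e_j=0$, $\hat\Delta_j=0$ and $\hat\psi_j=(Y-D)H_j$. Since $\|\gamma\|^2\le m\log^2(4m)/n\to0$, the variable $Y-D$ is uniformly sub-Gaussian and $\|\hat\psi_j-\psi_j\|_2\le C\|\gamma\|\to0$. Also $\|\Delta_j\|_2^2\le C\log^2(4m)/n=o(r/\sqrt n)$. So Assumption \ref{ass} holds.

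For a unit vector $v$ with blocks $v_{(b)}$, the sum $\sum_jv_jH_j^0$ consists of independent centred block terms bounded by $C\sqrt h\|v_{(b)}\|$. Hence $\|\sum_jv_jH_j\|_4\le C\sqrt h$. The Cauchy--Schwarz inequality then gives $\lambda_{\rm fit}\le Ch$.

\emph{Reduction to Gaussian observations.} The law of $(D,Q)$ does not depend on $\beta$. For a sample of size $(1+o(1))n$, let $X$ have entries $X_{ib}=I_b(Q_i)/\{(1+\eps/20)\sqrt n\}$, where $i$ indexes observations. By the matrix Chernoff bound, $\|X\|\le1$ with probability $1-o(1)$. On this event, given $\tilde T\sim N(\beta,\mathrm{Id}_k)$, the vector
\[
X\tilde T+N(0,\mathrm{Id}-XX^\top)
\]
has the conditional law of $(Y_i-D_i)_i$. So every procedure can be simulated from $\tilde T$, with total variation error $o(1)$ uniformly in $\beta$.

\emph{Part (a).} Put $R=(1+\eps)r$ and $\ell'=\max(\ell,R^2/2)$. Then $\ell'\to\infty$ and $B(R,\ell')=B(R,\ell)\le\ell'$. From $1\le M^*(R,\ell)\le4me^{-R^2/2}$ we get $\ell'\le\log(4m)$. Choose $h=\max\{h_0,\lceil me^{-\ell'}\rceil\}$. Then $h\le C\lambda$, $k\asymp e^{\ell'}$ and $kh/m\to1$.

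Apply Lemma \ref{prior} with $\rho$, $\ell'$ and $s\rho=(1+\eps/2)r$. Draw the $\beta_b$ independently from $\Pi_0$ or from $\Pi_1$. The $\chi^2$ divergence between the two resulting laws of $\tilde T$ is at most $e^{C/\ell'}-1\to0$. The first prior is supported on $\cH_0(r)$.

By Proposition \ref{pr}(b), $B(s\rho,\ell')\le B(R,\ell')/(1+c)$. Since $B(R,\ell')\le\ell'$, this gives $k\varpi\to\infty$. Since $B(R,\ell')$ is bounded away from zero, it also gives $m\varpi\ge(1+c')M$ for some $c'>0$. Under the second prior, the number of valid IVs is $h$ times a binomial variable with parameters $k$ and $(1-1/\ell')\varpi$. It is at least $M$ with probability $1-o(1)$. That prior therefore gives mass $1-o(1)$ to $\cH_1(M,\lambda)$, which proves (a).

\emph{Part (b).} Take $h=h_0$ and $\varpi=e^{-(1+\eps/2)^2r^2/2}$. Let the $\beta_b$ be independent, equal to $0$ with probability $\varpi$ and otherwise equal to $\pm\rho$ with equal probabilities. Then $k\varpi/M\to\infty$, so the law lies in $\cH_1(M,1)$ with probability $1-o(1)$. For every $b$,
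\[
P(\beta_b=0|\tilde T)=\frac{\varpi}{\varpi+(1-\varpi)e^{-\rho^2/2}\cosh(\rho\tilde T_b)}\le\frac{\varpi e^{\rho^2/2}}{1-\varpi}\to0 .
\]
The average success probability of every rule $\hat\jmath$ therefore tends to zero. \qed

\end{document}
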